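\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Col}{Col}
\newcommand{\field}{\mathbb{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ropt}{r^{\rm opt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\title{Bounded Rank Corrections for Overlapping Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The corner of a block lower triangular array can always be changed so as to minimize the ranks of all its Hankel blocks at once. We determine what can be achieved when the change itself has rank at most $k$. The answer is governed by a multiset of intervals, the barcode of the corner. The best corrections delete $k$ intervals, and a min--max formula gives the least rank of a correction that turns the barcode into any other. The formula holds over every field and, as a special case, gives the rank distance between any two Bruhat cells.
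\end{abstract}

\noindent\textbf{Keywords:} Minimal Rank Completion, Low-rank Perturbation, Semiseparable Matrix, Bruhat Decomposition

\noindent\textbf{AMS Subject Classifications:} 15A83, 15A21, 15A03, 06A07

\section{Introduction}

Fix every block of the array
\begin{equation}\label{eq:array}
\begin{bmatrix}
A_{11}\\ A_{21}&A_{22}\\ \vdots&\vdots&\ddots\\ X&A_{n2}&\cdots&A_{nn}
\end{bmatrix}
\end{equation}
except the corner $X$, and let $H_i(X)$ be the \emph{Hankel block} formed by block rows $i,\ldots,n$ and block columns $1,\ldots,i$. Put $\ropt_i=\min_X\rank H_i(X)$. Epperly, Govindarajan, and Chandrasekaran \cite[Theorem~1]{EGC} proved that, over any field, there is a single $X_*$ with $\rank H_i(X_*)=\ropt_i$ for all $i$. In their application the array already has a corner $X_0$, and the correction $X-X_0$ has to be stored too. We therefore ask:
\begin{equation}\label{eq:question}
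\mbox{what can happen to } H_1(X),\ldots,H_n(X) \mbox{ if } \rank(X-X_0)\le k\,?
\end{equation}

Under this constraint the blocks compete. Take $n=2$, $A_{11}=\begin{bmatrix}0&1\end{bmatrix}$, $A_{22}=\begin{bmatrix}1&0\end{bmatrix}^{\top}$, and $X_0=I_2$. A correction of rank one can lower the rank of either Hankel block, but not of both. Our first theorem describes all such trade-offs.

\begin{theorem}\label{thm:delete}
For each corner $X_0$ there is a unique finite multiset $\B(X_0)$ of intervals of $\{1,\ldots,n\}$ with the following property. For all integers $k,r_1,\ldots,r_n\ge0$, the inequalities
\[
\rank(X-X_0)\le k,\qquad \rank H_i(X)\le r_i\quad(1\le i\le n)
\]
have a solution $X$ if and only if one can delete at most $k$ members of $\B(X_0)$ so that each $i$ lies in at most $r_i-\ropt_i$ of the remaining ones.
\end{theorem}

We call $\B(X_0)$ the \emph{barcode} of $X_0$ and its members \emph{bars}. It records the Hankel ranks together with the cost of lowering any selection of them. A general correction can do much more than delete bars: even in rank one, it can move all of them. Our main theorem says exactly which changes are possible.

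Call a family $\U$ of intervals \emph{upward closed} if every interval containing a member of $\U$ belongs to $\U$. Among the bars of $\B$ that belong to $\U$, let $\lambda_a(\B,\U)$ count those that begin at $a$, and let $\mu_b(\B,\U)$ count those that end at $b$. Define
\begin{equation}\label{eq:d}
d(\B,\B')=\frac12\max_{\U}\left(\sum_{a=1}^n\bigl|\lambda_a(\B,\U)-\lambda_a(\B',\U)\bigr|+\sum_{b=1}^n\bigl|\mu_b(\B,\U)-\mu_b(\B',\U)\bigr|\right),
\end{equation}
where $\U$ ranges over the upward closed families.

\begin{theorem}\label{thm:main}
If $\B'$ is the barcode of some corner, then for every $X_0$,
\[
\min\{\rank(X-X_0):\B(X)=\B'\}=d(\B(X_0),\B').
\]
\end{theorem}

We also identify the barcodes that occur, and we find the least rank of a correction that produces an exactly prescribed list of Hankel ranks (Theorem~\ref{thm:exact}). An optimal $X$ in Theorem~\ref{thm:main} is built by Gaussian elimination and one minimum chain decomposition of a partial order.

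\paragraph{Related work.}
The closest results are the completion theorems of \cite{EGC} and \cite[Theorem~4.1]{CEG}, which place no bound on the correction. They build on the theory of triangular minimal rank completions of Kaashoek and Woerdeman \cite{KW,W87,W89}. After the reduction in Section~\ref{sec:barcode}, the extreme case $r_i=\ropt_i$ of Theorem~\ref{thm:delete} becomes Woerdeman's formula for the minimal rank of a triangular partial matrix.

The normal form behind the barcode is the generalized Bruhat decomposition, whose middle factor is also called the rank profile matrix \cite{DPS}. Pernet and Storjohann \cite{PS} use it to store quasiseparable matrices. Reading its pivots as intervals is standard in persistent homology \cite{CEM}. Minimal realizations on a cycle are described by selections of intervals in coding theory as well, in the work of Koetter and Vardy on tail-biting trellises \cite{KV}.

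Theorem~\ref{thm:main} belongs to a line of results on how a canonical form can change under a perturbation of bounded rank. The answer is known for similarity \cite{Thompson,Silva}, for regular pencils \cite{BR}, and for rank one perturbations of arbitrary pencils \cite{DS}. Theorem~\ref{thm:general} gives it for block triangular equivalence, where we know of no earlier solution, even for invertible matrices with scalar blocks. The proof uses two familiar devices: bounding a minimum rank by a cover with all-ones rectangles, as for Haemers' rank bound \cite{Haemers}, and applying Dilworth's theorem \cite{Dilworth} to a dominance order on boxes, as for trapezoid graphs \cite{FMW}.

\paragraph{Motivation and potential applications.}
The cycle semiseparable representation of \cite{CEG} changes the corner of \eqref{eq:array} and then compresses the array in sequentially semiseparable form. The size of the compressed array depends on the Hankel ranks, and the size of the correction depends on its own rank. Theorem~\ref{thm:delete} determines every optimal compromise among these $n+1$ numbers. Our proofs also cover a correction of rank $k$ spread over the whole array, so they describe how far a triangular matrix can be compressed by first splitting off a low-rank term.

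\paragraph{Outline.}
Section~\ref{sec:barcode} constructs the barcode and proves Theorem~\ref{thm:delete}. Section~\ref{sec:general} gives the construction behind Theorem~\ref{thm:main} and proves that it is optimal. Section~\ref{sec:discussion} collects consequences. The formula for prescribed Hankel ranks is proved in Appendix~\ref{app:exact}.

\paragraph{Notation.}
The field $\field$ is arbitrary, $n\ge2$, and the corner has size $p\times q$. Blocks may be empty. An interval is a set $[a,b]=\{a,\ldots,b\}$ with $1\le a\le b\le n$, and bars are always counted with multiplicity. We write $x_+=\max(x,0)$.

\section{The Barcode of a Corner}\label{sec:barcode}

We begin by eliminating the fixed blocks. Partition
\[
H_i(X)=\begin{bmatrix}B_i&C_i\\X&D_i\end{bmatrix},\qquad\mbox{and set}\qquad
V_i=\{v\in\field^q:B_iv\in\Col C_i\},\quad W_i=D_i(\ker C_i).
\]
The block $H_{i+1}$ arises from $H_i$ by dropping rows and appending columns. Thus a solution $u$ of $B_iv+C_iu=0$, padded with zeros, solves the next such equation and has the same image under $D_{i+1}$ as $u$ has under $D_i$. It follows that
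\[
0=V_0\subseteq V_1\subseteq\cdots\subseteq V_n=V_{n+1}=\field^q,\qquad
0=W_0=W_1\subseteq\cdots\subseteq W_n\subseteq W_{n+1}=\field^p,
\]
where the terms with indices $0$ and $n+1$ are definitions. Put
\[
q_a=\dim V_a-\dim V_{a-1},\qquad p_b=\dim W_{b+1}-\dim W_b.
\]
Choose bases adapted to the two chains. In these bases a $p\times q$ matrix becomes an $n\times n$ block matrix with block column sizes $q_1,\ldots,q_n$ and block row sizes $p_1,\ldots,p_n$. The space $V_a$ corresponds to block columns $1,\ldots,a$, and $W_b$ to block rows $1,\ldots,b-1$. This partition plays the role of the index sets in \cite[Construction~2]{EGC}.

For such a block matrix $Z$ and $0\le a\le b\le n+1$, let
\[
N_{ab}(Z)=\{v\in V_a:Zv\in W_b\},\qquad \rho_Z(a,b)=\dim V_a-\dim N_{ab}(Z).
\]
Then $\rho_Z(a,b)$ is the rank of the submatrix of $Z$ in block rows $b,\ldots,n$ and block columns $1,\ldots,a$. It is zero if $a=0$ or $b=n+1$. We abbreviate $N_{ii}$ to $N_i$.

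\begin{lemma}[Reduction Lemma]\label{lem:reduce}
Let $X_*$ be a simultaneous minimizer, and let $Z(X)$ be the matrix of $X-X_*$ in the chosen bases. Then
\[
\rank H_i(X)=\ropt_i+\rho_{Z(X)}(i,i)\qquad(1\le i\le n).
\]
\end{lemma}

\begin{proof}
Let $M(X)\subseteq V_i$ be the image of $\ker H_i(X)$ under $(v,u)\mapsto v$. The kernel of this projection does not depend on $X$, so neither does $\rank H_i(X)+\dim M(X)$. Some $X$ has $M(X)=V_i$: choose a linear map $u$ on $V_i$ with $B_iv+C_iu(v)=0$, and let $Xv=-D_iu(v)$ on $V_i$. Therefore
\[
\rank H_i(X)=\ropt_i+\dim V_i-\dim M(X),\qquad M(X_*)=V_i.
\]
Given $v\in V_i$, take $u_*$ with $(v,u_*)\in\ker H_i(X_*)$. The solutions of $B_iv+C_iu=0$ form the coset $u_*+\ker C_i$. Hence $v\in M(X)$ if and only if $(X-X_*)v\in W_i$, that is, $M(X)=N_i(Z(X))$.
\end{proof}

The map $X\mapsto Z(X)$ is a bijection that preserves ranks of differences. Question \eqref{eq:question} has thus become a question about arbitrary perturbations of rank at most $k$ of a block matrix. Everything we prove about block matrices holds for arbitrary block sizes $p_b,q_a\ge0$.

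Call a block matrix \emph{standard} if it is a block lower triangular zero--one matrix with at most one nonzero entry in each row and column. To a nonzero entry in block column $a$ and block row $b$ we attach the bar $[a,b]$. Call a multiset of intervals \emph{admissible} if, for all $a$ and $b$, at most $q_a$ of its members begin at $a$ and at most $p_b$ end at $b$. These are exactly the multisets attached to standard matrices. The next lemma is a block form of the Bruhat decomposition.

\begin{lemma}\label{lem:normal}
For every block matrix $Z$ there is a unique multiset $\B_Z$ of intervals such that each interval $[a,b]$ is contained in exactly $\rho_Z(a,b)$ of its members. The multisets that occur are the admissible ones. Two block matrices have the same multiset if and only if they are related by a transformation
\begin{equation}\label{eq:group}
Z\mapsto PZQ+S,
\end{equation}
where $P,Q$ are invertible and block upper triangular and $S$ is strictly block upper triangular.
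\end{lemma}

\begin{proof}
The transformations \eqref{eq:group} form a group and preserve $\rho_Z$. Scan the columns of $Z$ from left to right. In each nonzero column, scale the lowest nonzero entry to one, and use it to clear the entries above it and to its right. At the end, discard the strictly block upper triangular part. All these steps have the form \eqref{eq:group}, and the result is a standard matrix. Its bars have the required counts, because the rank of a submatrix of a standard matrix is its number of nonzero entries. The counts determine the multiset by inclusion--exclusion. Finally, standard matrices with the same bars differ by row and column permutations within blocks.
\end{proof}

Since \eqref{eq:group} also preserves ranks of differences, we may always assume that the matrix being perturbed is standard.

\begin{proof}[Proof of Theorem~\ref{thm:delete}]
Define $\B(X)=\B_{Z(X)}$. By the two lemmas, $\rank H_i(X)-\ropt_i$ is the number of bars of $\B(X)$ that contain $i$, and we may replace $Z(X_0)$ by a standard matrix $R$. Erasing $k$ nonzero entries of $R$ is a correction of rank $k$ that deletes the corresponding bars. This proves sufficiency.

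For necessity, suppose $\rank(Z'-R)\le k$ and put $K=\ker(Z'-R)$. There is a basis $u_1,\ldots,u_q$ of $\field^q$ that contains a basis of $K$ and of every $N_i(Z')$. To obtain it, for $i=1,\ldots,n+1$ extend first within $K\cap N_i(Z')$ and then within $N_i(Z')$. The determinant of this basis has a nonzero term, so after renumbering, the $j$th coordinate of $u_j$ is nonzero for every $j$. Form $R''$ from $R$ by erasing the columns $j$ with $u_j\notin K$. This deletes at most $k$ bars.

Let $\delta_j$ be the $j$th coordinate vector, and suppose $u_j\in N_i(Z')$. We claim that $\delta_j\in N_i(R'')$. Both $V_i$ and $N_i(R)$ are spanned by coordinate vectors. In particular, $u_j\in V_i$ gives $\delta_j\in V_i$. If $u_j\notin K$, then $R''\delta_j=0$. If $u_j\in K$, then $u_j\in N_i(R)$, so $\delta_j\in N_i(R)$ and $R''\delta_j=R\delta_j\in W_i$. The claim follows. It gives $\rho_{R''}(i,i)\le\rho_{Z'}(i,i)$ for all $i$, so the deletion does at least as well as $Z'$ on every block.

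For uniqueness, the stated property shows that the number of bars meeting a set $\mathcal S$ is the least rank of a correction that minimizes $\rank H_i$ for all $i\in\mathcal S$. The sets $\{a\}$, $\{b\}$, and $\{a,b\}$ then determine the number of bars containing $[a,b]$, and hence the multiset.
\end{proof}

\section{Solution of the General Problem}\label{sec:general}

We now seek two matrices with prescribed barcodes whose difference has the least possible rank. The idea is to fix the first barcode through the lowest nonzero entry of each column, and the second through the leftmost nonzero entry of each row. This leaves many entries of the difference free, and the others can be covered by rectangles.

Positions $(i,j)$ in this section refer to single rows and columns. We write $(i,j)\sqsubseteq(i',j')$ if $i\ge i'$ and $j\le j'$, so that smaller positions are closer to the bottom left.

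\begin{construction}[A closest pair with prescribed barcodes]\label{cons:pair}
Let $\B$ and $\B'$ be admissible multisets with no interval in common.
\begin{enumerate}
\item\label{step:sort} Choose standard matrices $R$ for $\B$ and $R'$ for $\B'$, each sorted as follows. In every block column, the bars occupy the leftmost columns, with longer bars further left. In every block row, the bars occupy the lowest rows, with longer bars further down. The two requirements are independent, since one assigns a column to each bar and the other a row.

Call the nonzero positions of $R$ \emph{red entries} and those of $R'$ \emph{blue entries}. No block contains both colors. Let $y(j)$ be the row of the red entry in column $j$, or $0$ if there is none. Let $x(i)$ be the column of the blue entry in row $i$, or $\infty$ if there is none.

\item Call a red entry \emph{exposed} if there is no blue entry to its left in its row. Call a blue entry \emph{exposed} if there is no red entry below it in its column. The \emph{successor} of an exposed entry $z=(i,j)$ is
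\[
z^+=(y(j),x(i)).
\]
Thus one moves right from red to blue and up from blue to red, leaving the matrix if there is no entry to move to. Always $z\sqsubseteq z^+$ and $z\ne z^+$.

\item Each entry is the successor of at most one exposed entry. The exposed entries therefore split into \emph{runs}: maximal sequences $\pi=(z_1,\ldots,z_m)$ of exposed entries with $z_{l+1}=z_l^+$. Put $\alpha(\pi)=z_1$ and $\omega(\pi)=z_m^+$, and define a strict partial order on the runs by
\[
\pi\prec\pi'\quad\Longleftrightarrow\quad\omega(\pi)\sqsubseteq\alpha(\pi').
\]

\item\label{step:chains} Partition the runs into the least possible number $\kappa$ of chains. For each chain, form the zero--one matrix that has a one at $(i,j)$ exactly when row $i$ and column $j$ each contain an entry of a run of that chain. Let $E$ be the sum of these $\kappa$ matrices of rank one.

\item\label{step:fill} Set $T_{ij}=R_{ij}$ whenever $i\ge y(j)$, and $T'_{ij}=-R'_{ij}$ whenever $j\le x(i)$. Choose the other entries of $T$ and $T'$ so that $T-T'=E$.
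\end{enumerate}
\end{construction}

By Lemma~\ref{lem:reduce}, the following statement contains Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:general}
For every block matrix $Z$ and every admissible $\B'$,
\[
\min\{\rank(Z-Z'):\B_{Z'}=\B'\}=d(\B_Z,\B').
\]
\end{theorem}

\begin{proof}
Write $\B=\B_Z$.

\emph{The lower bound.} Let $\B_{Z'}=\B'$, $k=\rank(Z-Z')$, and $K=\ker(Z-Z')$. Put
\[
h(a,b)=\dim\bigl((N_{ab}(Z)+K)/K\bigr),\qquad h'(a,b)=\dim\bigl((N_{ab}(Z')+K)/K\bigr).
\]
Both functions are nondecreasing in $a$ and in $b$, with values between $0$ and $k$. Since $N_{ab}(Z)\cap K=N_{ab}(Z')\cap K$,
\begin{equation}\label{eq:variation}
\rho_{Z'}-\rho_Z=h-h'.
\end{equation}
So $\rho_{Z'}-\rho_Z$ has total variation at most $2k$ along any path on which $a$ and $b$ are nondecreasing.

Given an upward closed $\U$, follow its boundary from $(0,1)$ to $(n,n+1)$: move from $(a,b)$ to $(a+1,b)$ if $b=n+1$ or if $[a+1,b]$ is an interval in $\U$, and otherwise move to $(a,b+1)$. Every point visited has $a=0$, $b=n+1$, or $[a,b]\in\U$.

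At a step from $(a-1,b)$ to $(a,b)$, the members of $\U$ beginning at $a$ are the intervals $[a,b']$ with $b'\ge b$. Hence $\rho_Z$ increases by $\lambda_a(\B,\U)$. At a step from $(a,b)$ to $(a,b+1)$, the members of $\U$ ending at $b$ are the intervals $[a',b]$ with $a'\le a$. Hence $\rho_Z$ decreases by $\mu_b(\B,\U)$. The same holds for $Z'$ and $\B'$. The total variation along this path is therefore the expression maximized in \eqref{eq:d}, and $d(\B,\B')\le k$.

\emph{Reduction to the construction.} For the upper bound it suffices to find any $T,T'$ with barcodes $\B,\B'$ and $\rank(T-T')\le d(\B,\B')$. Indeed, a transformation \eqref{eq:group} then carries $T$ to $Z$ and $T'$ to the desired $Z'$.

If $[a,b]$ occurs in both barcodes, reserve a column of block column $a$ and a row of block row $b$. In both matrices, put a one at their intersection and zeros elsewhere in this row and column. Removing one copy of $[a,b]$ from both barcodes leaves $d$ unchanged, and leaves them admissible for the reduced block sizes. We may thus assume that they share no interval and apply Construction~\ref{cons:pair}.

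\emph{The construction is valid.} Step~\ref{step:fill} prescribes both $T_{ij}$ and $T'_{ij}$ only when $i\ge y(j)$ and $j\le x(i)$. Equality cannot hold in both inequalities, and it holds in one of them exactly at the exposed entries. We must therefore check that
\begin{equation}\label{eq:pattern}
E_{ij}=1\mbox{ at exposed entries},\qquad E_{ij}=0\mbox{ if }i>y(j)\mbox{ and }j<x(i).
\end{equation}
If a row contains two exposed entries, then the blue one is the successor of the red one. Different runs thus use different rows. The summands in step~\ref{step:chains} have disjoint supports, which gives the first half of \eqref{eq:pattern}.

Now suppose $E_{ij}\ne0$. Then one chain contains an entry $z$ in row $i$ and an entry $z'$ in column $j$. There are three cases. If $z=z'$, then $(i,j)$ is exposed. If $z^+\sqsubseteq z'$, then $x(i)\le j$. If $(z')^+\sqsubseteq z$, then $y(j)\ge i$. This gives the second half.

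The matrix $T$ differs from $R$ only above the red entries, so $T=PR$ with $P$ unit upper triangular. Likewise $T'=-R'Q$ with $Q$ unit upper triangular. Hence $T$ and $T'$ have barcodes $\B$ and $\B'$, and $\rank(T-T')\le\kappa$.

\emph{The construction is optimal.} By Dilworth's theorem, the least number of chains that partition a finite partial order is the largest size of an antichain. Choose an antichain $\mathcal A$ of $\kappa$ runs. Let $\U$ consist of all intervals that contain the bar of $\alpha(\pi)$ for some $\pi\in\mathcal A$. We claim that
\begin{equation}\label{eq:exit}
\mbox{for }\pi\in\mathcal A,\mbox{ the position }\omega(\pi)\mbox{ is not an entry whose bar lies in }\U.
\end{equation}

We first describe the two ends of a run. A red entry is a successor exactly when there is a blue entry below it, and a blue entry is a successor exactly when there is a red entry to its left. Now $\alpha(\pi)$ is exposed and is not a successor. So it has no entry of the other color below it or to its left. If $\omega(\pi)$ lies in the matrix, then it is a successor and is not exposed. So it has entries of the other color both below it and to its left.

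Suppose that \eqref{eq:exit} fails. Then the bar of $\omega(\pi)=(i,j)$ contains the bar $I$ of $\alpha(\pi')=(i',j')$ for some $\pi,\pi'\in\mathcal A$, possibly equal. Let $c$ be the color opposite to that of $\alpha(\pi')$. By the preceding paragraph, column $j$ has an entry of color $c$ whose bar contains $I$, and so does row $i$. In column $j'$ and in row $i'$, an entry of color $c$ is either absent or has a bar strictly shorter than $I$. Strictness holds because no block contains both colors.

If $j$ and $j'$ lie in the same block column, the sorting in step~\ref{step:sort} now gives $j<j'$. If they lie in different block columns, the containment of bars gives $j<j'$. In the same way $i>i'$. Thus $\pi\prec\pi'$, which is impossible in an antichain. This proves \eqref{eq:exit}.

Each run in $\mathcal A$ starts with a bar in $\U$. By \eqref{eq:exit}, it contains an entry $z$ whose bar is in $\U$ and for which $z^+$ is not an entry with bar in $\U$. If $z$ is blue, its column has a blue bar in $\U$ and no red bar in $\U$. By the sorting, block column $a$ has exactly $(\lambda_a(\B',\U)-\lambda_a(\B,\U))_+$ such columns. If $z$ is red, its row has a red bar in $\U$ and no blue bar in $\U$, and these rows are counted in the same way. Therefore
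\[
\kappa\le\sum_a\bigl(\lambda_a(\B',\U)-\lambda_a(\B,\U)\bigr)_++\sum_b\bigl(\mu_b(\B,\U)-\mu_b(\B',\U)\bigr)_+.
\]
The $2n$ differences in parentheses add up to zero, since every bar has one beginning and one end. The sum of their positive parts is then half the sum of their absolute values. Hence $\kappa\le d(\B,\B')$.
\end{proof}

The proof also shows how to evaluate \eqref{eq:d}. The number $2d(\B_Z,\B_{Z'})$ is the largest total variation of $\rho_{Z'}-\rho_Z$ along a monotone lattice path in the region $a\le b$. Given the two rank functions, dynamic programming finds it in $O(n^2)$ operations.

Two examples illustrate the formula. For
\[
\B=\{[l,2m+1-l]:1\le l\le m\},\qquad \B'=\{[l,2m-l]:1\le l\le m\},
\]
we have $d=1$, so a correction of rank one can shorten all $m$ bars. For $\B=\{[1,1],[3,4]\}$ and $\B'=\{[1,2],[3,3]\}$ we have $d=2$, although the two rank functions nowhere differ by more than one.

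One may also prescribe the Hankel ranks exactly while leaving the rest of the barcode free. In the next theorem, $\rho(s,t)$ is the number of bars of $\B(X_0)$ containing both $s$ and $t$, and $p_0=q_{n+1}=0$.

\begin{theorem}\label{thm:exact}
Let $e_1,\ldots,e_n$ be nonnegative integers, and put $e_0=e_{n+1}=0$. A corner $X$ with $\rank H_i(X)=\ropt_i+e_i$ for all $i$ exists if and only if
\begin{equation}\label{eq:feasible}
-p_{t-1}\le e_t-e_{t-1}\le q_t\qquad(1\le t\le n+1).
\end{equation}
In that case, the least value of $\rank(X-X_0)$ over such $X$ is $g_{n+1}$, where $f_t=e_t-\rho(t,t)$ and
\begin{equation}\label{eq:recursion}
g_0=0,\qquad g_t=\max_{0\le s<t}\Bigl(g_s+\max\{0,\ f_t-f_s,\ -f_s-\rho(s,t)\}\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:exact}.

\section{Discussion and Conclusions}\label{sec:discussion}

For a weighted sum of Hankel ranks, the bars behave like the terms of a singular value decomposition: the best correction of rank $k$ removes the $k$ largest.

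\begin{corollary}\label{cor:weights}
Let $\B(X_0)$ have $m$ bars.
\begin{enumerate}[label=(\alph*)]
\item Given $w_1,\ldots,w_n\ge0$, let $\sigma_1\ge\cdots\ge\sigma_m$ be the weights $\sum_{i\in I}w_i$ of the bars $I$. Then
\[
\min_{\rank(X-X_0)\le k}\ \sum_iw_i\rank H_i(X)=\sum_iw_i\ropt_i+\sum_{l>k}\sigma_l.
\]
\item The least value of $\rank(X-X_0)$ over the simultaneous minimizers $X$ is $m$, and $m\le\min_i\rank H_i(X_0)$.
\item A simultaneous minimizer attaining this value minimizes the sum of the $n+1$ numbers $\rank(X-X_0)$, $\rank H_1(X),\ldots,\rank H_n(X)$. It minimizes their maximum up to a factor of two, and this factor is sharp.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) and the first assertion of (b) follow from Theorem~\ref{thm:delete}. At most $q-\dim V_i$ bars begin after $i$, and at most $\dim W_i$ end before $i$. The block $2\times2$ completion formula \cite[Section~2]{EGC} reads
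\[
\ropt_i=\rank\begin{bmatrix}B_i&C_i\end{bmatrix}+\rank\begin{bmatrix}C_i\\D_i\end{bmatrix}-\rank C_i=\rank C_i+(q-\dim V_i)+\dim W_i.
\]
So at most $\ropt_i$ bars miss $i$, while $\rank H_i(X_0)-\ropt_i$ contain it. This completes (b).

Deleting one more bar adds one to the rank of the correction and subtracts at least one from the sum of the Hankel ranks. This proves the first assertion of (c). For any $X$, the triangle inequality and (b) applied to $X$ give $m\le\rank(X-X_0)+\rank H_1(X)$, which proves the second. The factor two is attained when all fixed blocks vanish and $X_0$ has positive even rank.
\end{proof}

Theorem~\ref{thm:general} also has a consequence that makes no mention of completions. The \emph{Bruhat cell} of a permutation matrix $\Pi$ is the set of products $P\Pi Q$ with $P,Q$ invertible and upper triangular. By a \emph{staircase} we mean a set of positions that is closed under moving down or left.

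\begin{corollary}\label{cor:bruhat}
Let $\Pi,\Pi'$ be $m\times m$ permutation matrices. For a staircase $\Lambda$, let $\nu(\Lambda)$ be the number of rows and columns in which exactly one of $\Pi,\Pi'$ has its nonzero entry inside $\Lambda$. Over any field, the least rank of $G-G'$, with $G$ and $G'$ in the Bruhat cells of $\Pi$ and $\Pi'$, is $\frac12\max_\Lambda\nu(\Lambda)$.
\end{corollary}

\begin{proof}
Take $n=2m-1$, with $q_a=1$ for $a\le m$, $p_b=1$ for $b\ge m$, and all other block sizes zero. Every position then lies in the block lower triangle. The orbits of invertible matrices under \eqref{eq:group} are the Bruhat cells, and the upward closed families cut out exactly the staircases. Apply Theorem~\ref{thm:general}.
\end{proof}

Two limitations remain. Our results concern exact ranks, and we have not studied how a budget on the correction interacts with a numerical tolerance. They also treat one triangle at a time. This suffices when the two corners of a matrix are corrected separately, but not when one low-rank term must simplify both triangles. The relevant kernels then form two chains, and the basis used to prove Theorem~\ref{thm:delete} need not exist.

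\appendix

\section{The Cost of Prescribed Hankel Ranks}\label{app:exact}

We prove Theorem~\ref{thm:exact}. By Lemmas~\ref{lem:reduce} and~\ref{lem:normal}, we may start from a standard matrix $Z$ with $\rho_Z=\rho$ and look for $Z'$ with $\rho_{Z'}(t,t)=e_t$. Write $N_t=N_t(Z)$. For $s\le t$ we have $V_s\cap N_t=N_{st}(Z)$, so
\begin{equation}\label{eq:sum}
\dim(V_s+N_t)=\dim N_t+\rho(s,t).
\end{equation}

\paragraph{Necessity.}
Suppose $Z'$ exists. Then $e_t-e_{t-1}$ is the number of its bars beginning at $t$ minus the number ending at $t-1$, which gives \eqref{eq:feasible}.

Let $K,h,h'$ be as in \eqref{eq:variation}, and write $h_t=h(t,t)$ and $h'_t=h'(t,t)$. Then $f_t=h_t-h'_t$, $h_0=0$, and $h_{n+1}=\rank(Z-Z')$. For $s<t$, monotonicity gives $h_t-h_s\ge\max\{0,f_t-f_s\}$. Since $N_s(Z')\subseteq V_s+N_t$, equation \eqref{eq:sum} gives $h'_s\le h_t+\rho(s,t)$, that is, $h_t-h_s\ge-f_s-\rho(s,t)$. By induction $h_t\ge g_t$ for all $t$, so $\rank(Z-Z')\ge g_{n+1}$.

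\paragraph{Sufficiency.}
Assume \eqref{eq:feasible}. By \eqref{eq:recursion},
\begin{equation}\label{eq:gineq}
g_t\ge g_s+\max\{0,\ f_t-f_s,\ -f_s-\rho(s,t)\}\qquad(s\le t),
\end{equation}
where the case $s=t$ holds because $e_t\ge0$. For $1\le t\le n+1$ put
\[
m_t=\dim N_t-\dim N_{t-1},\qquad m'_t=q_t-(e_t-e_{t-1}),\qquad c_t=m_t-(g_t-g_{t-1}).
\]
Then $f_t-f_{t-1}=m_t-m'_t$, and \eqref{eq:feasible} says that $0\le m'_t\le q_t+p_{t-1}$.

We claim that $0\le c_t\le\min(m_t,m'_t)$. The upper bound is \eqref{eq:gineq} with $s=t-1$. For the lower bound, fix $s<t$ and compare the inner maximum in \eqref{eq:recursion} at $t$ with its value at $t-1$. The second term grows by $m_t-m'_t\le m_t$. The third grows by $\rho(s,t-1)-\rho(s,t)$, which is at most $m_t$ by \eqref{eq:sum}. Together with \eqref{eq:gineq} at $t-1$, this gives $g_t\le g_{t-1}+m_t$, as claimed.

Let $L_t=V_t\oplus W_t$, and let $\Gamma\subseteq\field^q\oplus\field^p$ be the graph of $Z$. At each time $t=1,\ldots,n+1$ we will choose $c_t$ vectors in $\Gamma\cap L_t$ and $m'_t-c_t$ further vectors in $L_t$. This makes $q$ vectors in all. We want two conditions:
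\begin{enumerate}[label=(\roman*)]
\item for each $t$, the vectors chosen at time $t$ are independent modulo $L_{t-1}$;
\item the first components of the $q$ vectors form a basis of $\field^q$.
\end{enumerate}

Condition (i) can be met on its own. The quotient $L_t/L_{t-1}$ has dimension $q_t+p_{t-1}\ge m'_t$, and the image of $\Gamma\cap L_t$ in it has dimension $m_t\ge c_t$.

For (ii) on its own, we need independent representatives of a list consisting, for each $t$, of $c_t$ copies of $N_t$ and $m'_t-c_t$ copies of $V_t$. These spaces are spanned by coordinate vectors. By Hall's marriage theorem, it is enough that every nonempty sublist spans a space of dimension at least its length. Let $t$ be the largest time in the sublist, and let $s\le t$ be the largest time of a $V$ in it, or $0$ if there is none. The sublist spans $V_s+N_t$. By \eqref{eq:gineq} and \eqref{eq:sum}, its length is at most
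\[
\sum_{\tau\le t}c_\tau+\sum_{\tau\le s}(m'_\tau-c_\tau)=(\dim N_t-g_t)+(g_s-f_s)\le\dim N_t+\rho(s,t)=\dim(V_s+N_t).
\]

The two conditions can be met together over any field. Each says that a multilinear map of the $q$ vectors does not vanish: a tensor product of exterior products for (i), and a determinant for (ii). We have just seen that neither map is identically zero. For each map, the values of the first vector that make it identically zero in the remaining vectors form a proper subspace. No vector space is a union of two proper subspaces, so the first vector can be chosen outside both. Repeat this for each vector in turn.

By (ii), the chosen vectors span the graph $\Gamma'$ of a matrix $Z'$. By (i),
\[
\dim N_t(Z')=\dim(\Gamma'\cap L_t)=\sum_{\tau\le t}m'_\tau=\dim V_t-e_t,
\]
so $\rho_{Z'}(t,t)=e_t$. Finally, $Z$ and $Z'$ agree on $\sum_tc_t=q-g_{n+1}$ independent vectors, so $\rank(Z-Z')\le g_{n+1}$. \qed

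\end{document}
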